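# Generic uniqueness and linear convergence in Wasserstein distributionally robust generalized Nash equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each agent in a monotone game hedges against a private Wasserstein ball, the resulting game is in general neither smooth nor monotone. It can have several equilibria however small the radii $\epsilon_i$ are. We prove that such multiplicity is exceptional. For every monotone game with smooth costs, polyhedral local constraints and smooth convex shared constraints, the variational robust equilibrium is unique for all prices and capacities outside a set of measure $O(\sum_i\epsilon_i)$. Outside this set, alternating worst-case evaluations with solutions of the empirical game converges globally and linearly. Nothing is assumed about the worst-case distributions. For strongly monotone games on arbitrary convex feasible sets, we give explicit probability bounds under random perturbations and show that the robust game is strongly monotone at its equilibrium. For polyhedral constraints, this yields a linearly convergent distributed primal-dual method. Examples show that the dependence on the radii is optimal, as is the dependence on the number of agents in networks of bounded degree.

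## I. Introduction

Electricity markets, production networks and communication systems are commonly modelled as generalized Nash equilibrium problems, in which agents with different objectives share limited resources. Such a model is most useful when it predicts a single outcome that the agents can reach. Monotonicity of the pseudogradient is the standard starting point for establishing both properties.

If the costs depend on parameters known only through samples, an agent can minimize its worst expected cost over a Wasserstein ball [2]. Pantazis, Franci and Grammatico [1] develop this model for games with shared constraints, private data and individual radii. They prove existence, out-of-sample guarantees and consistency for the variational distributionally robust generalized Nash equilibrium (vDRGNE). They also identify the main obstacle to computing it: the robust game does not inherit monotonicity. An agent's worst-case distribution can jump when another agent changes its decision.

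Existing guarantees avoid this obstacle through additional structure. In [1, Theorems 5 and 6], the underlying game is strongly monotone, and the worst-case distributions are assumed to be Lipschitz in the decisions with a small constant. The work [3] treats a quadratic-bilinear class. In [4], the Wasserstein constraints are replaced by sufficiently large penalties, and the analysis in [5] rests on monotonicity of an operator that includes the adversaries' variables. Uniqueness conditions for additively coupled robust games appear in [6], and the limit of vanishing uncertainty is studied in [7]. On the negative side, risk aversion can create multiple market equilibria [8], and robust zero-sum matrix games are PPAD-hard [9]. Convergence under weaker monotonicity, nonunique worst-case distributions and distributed primal-dual schemes are all left open in [1].

We address these three questions by measuring the set of instances on which the loss of monotonicity matters. Classical genericity theorems [10], [11] concern smooth or semialgebraic optimization and give local regularity outside a null set. Here the exceptional set can have positive measure, and the conclusions we need are global. Our viewpoint is closer to smoothed analysis [12]. That approach gives linear rates for zero-sum games [13], which are monotone, and running times exponential in the dimension for general Lipschitz variational inequalities [14]. The robust pseudogradient is in general neither monotone nor continuous.

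### A. Main Contributions

1. For monotone games, the vDRGNE is unique outside a set of prices and capacities of measure $O(\sum_i\epsilon_i)$. It is then the linear limit of equilibria of the empirical game with adjusted prices (Theorem 1). Neither strong monotonicity nor regularity of the worst-case distributions is required.
2. For strongly monotone games, we bound explicitly the probability that a randomly perturbed robust game is not strongly monotone at its equilibrium. In networks of bounded degree and any size, the root-mean-square discrepancy per agent between equilibria is $O(\epsilon^{3/2})$, where $\epsilon=\max_i\epsilon_i$ (Theorem 2).
3. When the robust game is strongly monotone at its equilibrium in the sense of Theorem 2 and the constraints are polyhedral, a distributed primal-dual method converges linearly for every choice of worst-case distributions (Theorem 3).
4. These orders are attained, and perturbing only the prices or only the constraints does not suffice (Section VI).

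We borrow the normal map [16], [17], the idea of Lipschitz truncation [18], and contact sets and envelopes from [19], [20]. The observation that convergence proofs need monotonicity only at a solution is also known [15]. The new steps are two estimates showing that an equilibrium rarely lies where the worst-case gradients vary quickly (Propositions 1 and 2).

## II. Problem formulation

### A. Preliminaries

Norms are Euclidean or spectral. We write $\mathbb B(w,r)$ for a closed ball, $|A|$ for the Lebesgue outer measure of a subset of Euclidean space, and $[u]_i$ for the $i$-th block of a vector. The distance $d_W(\mathbb Q,\mathbb Q')$ is the minimum of $\mathbb E\|\xi-\xi'\|$ over couplings of $\mathbb Q$ and $\mathbb Q'$. The set $\operatorname{SOL}(\mathcal X,\mathcal F)$ consists of the $x\in\mathcal X$ with $0\in\mathcal F(x)+N_{\mathcal X}(x)$. For a convex function $f$, the distributional Laplacian $\Delta f$ is a nonnegative measure.

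We use three standard facts [24].

- **Vitali.** A family of nondegenerate balls with bounded radii has a countable disjoint subfamily whose fivefold enlargements cover its union.
- **Rademacher and the area formula.** A locally Lipschitz map $\mathbb R^s\to\mathbb R^s$ is differentiable almost everywhere. The points where it has no invertible derivative have a null image.
- **Kirszbraun.** A Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.

### B. Heterogeneous distributionally robust games

Agent $i\in\mathcal N=\{1,\dots,N\}$ chooses $x_i$ in a nonempty compact convex set $X_i\subset\mathbb R^n$. Let $d=nN$ and $X=\prod_iX_i$, and let $U\supset X$ be bounded, open and convex. The agent has a cost $h_i(x,\xi_i)$, where $\xi_i$ lies in a closed subset $\Xi_i$ of a Euclidean space. It holds the empirical distribution $\hat{\mathbb P}_i$ of $K_i$ private samples and chooses a radius $\epsilon_i>0$. The samples are fixed and arbitrary. The empirical and robust costs are
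$$
\hat h_i(x)=\mathbb E_{\hat{\mathbb P}_i}[h_i(x,\xi_i)],\qquad 
\mathcal R_i(x)=\sup_{d_W(\mathbb Q,\hat{\mathbb P}_i)\le\epsilon_i}\mathbb E_{\mathbb Q}[h_i(x,\xi_i)].
$$
Their pseudogradients are $\hat F=\operatorname{col}(\nabla_{x_i}\hat h_i)$ and $\mathcal F_K=\prod_i\partial_{x_i}\mathcal R_i$.

**Assumption 1.** Each $h_i$ is convex in $x_i$, twice continuously differentiable in $x\in U$, and Lipschitz in $\xi_i$. There are constants $L_i,M_i$ such that, for all $x\in U$ and $\xi,\xi'\in\Xi_i$,
$$
\|\nabla_xh_i(x,\xi)-\nabla_xh_i(x,\xi')\|\le L_i\|\xi-\xi'\|,\qquad
\|\nabla^2_xh_i(x,\xi)-\nabla^2_xh_i(x,\xi')\|\le M_i\|\xi-\xi'\|.
$$

**Assumption 2.** On $U$, the mapping $\hat F$ is $L$-Lipschitz and satisfies $(\hat F(x)-\hat F(y))^\top(x-y)\ge\alpha\|x-y\|^2$ for some $\alpha\ge0$.

Assumption 1 asks for more smoothness than [1, Assumption 3], but it concerns only the given cost functions. Its smoothness requirements hold for all polynomial costs on compact supports. The monotonicity in Assumption 2 follows if [1, Assumption 9] holds on $U$. We impose no counterpart of [1, Assumption 10], the Lipschitz condition on worst-case distributions.

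**Definition 1.** Let $\mathcal X\subset U$ be nonempty, compact and convex, and let $c\in\mathbb R^d$ be a vector of *prices*. Consider the game in which agent $i$ minimizes $\mathcal R_i(x)+c_i^\top x_i$ over $x_i$, subject to $x\in\mathcal X$. Its vDRGNEs are the points of $\operatorname{SOL}(\mathcal X,\mathcal F_K+c)$.

A vDRGNE exists by Kakutani's theorem [1, Proposition 1]. Without shared constraints, the vDRGNEs are exactly the robust Nash equilibria [1, Lemma 2].

### C. Decomposition of the robust pseudogradient

Let $\mathcal N_i\ni i$ be a set of agents such that $\nabla_{x_j}h_i$ does not depend on $\xi_i$ for $j\notin\mathcal N_i$. The choice $\mathcal N_i=\mathcal N$ is always allowed. Let $P_i$ be the orthogonal projector onto the blocks in $\mathcal N_i$, and let $d_i$ be its rank. Define
$$
a_i=\Big(L_i+2M_i\sup_{x\in U}\|P_ix\|\Big)\epsilon_i,\qquad \eta=\sum_ia_i .
$$
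We call $\eta$ the *total ambiguity* and assume $\eta>0$.

**Lemma 1.** Under Assumption 1, there are convex functions $\varphi_i,\chi_i:\mathbb R^d\to\mathbb R$ that depend only on $P_ix$ and whose Lipschitz constants sum to at most $a_i$, such that $\mathcal F_K=\hat F+\mathcal E$ on $U$, where
$$
\mathcal E(x)=\big\{\operatorname{col}([u_i-u_i']_i)\ \big|\ u_i\in\partial\varphi_i(x),\ u_i'\in\partial\chi_i(x)\big\},\qquad x\in\mathbb R^d. \tag{1}
$$
In particular, every $e\in\mathcal E(x)$ satisfies $\|e_i\|\le a_i$ and $\|e\|\le\eta$.

*Proof.* See Appendix A. ∎

**Remark 1.** The proof applies to any nonempty subset of the ball, so Wasserstein balls of every order are covered. It also applies with any centre of finite first moment. If only the game under the true distributions $\mathbb P_i$ is monotone, the uniqueness statements below therefore hold with $\hat F$ replaced by the true pseudogradient and $\epsilon_i$ by $\epsilon_i+d_W(\hat{\mathbb P}_i,\mathbb P_i)$.

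## III. Generic Uniqueness of vDRGNEs in Monotone Games

### A. Main result

For *capacities* $b\in\mathbb R^m$, with $m\ge0$, let $\mathcal X(b)=\{x\in X\mid\psi(x)\le b\}$. Write $\theta=(c,b)\in\mathbb R^s$, where $s=d+m$, and set
$$
S_K(\theta)=\operatorname{SOL}(\mathcal X(b),\mathcal F_K+c),\qquad \hat S(\theta)=\operatorname{SOL}(\mathcal X(b),\hat F+c).
$$

**Assumption 3.** Each $X_i$ is a polytope. The components of $\psi$ are convex and have Lipschitz gradients on $U$. The set $\Omega\subset\mathbb R^s$ is compact, and for each $(c,b)\in\Omega$ some $x\in X$ satisfies $\psi(x)<b$.

For $w=(z,\zeta)\in\mathbb R^d\times\mathbb R^m$, put $x=x(w)=\operatorname{proj}_X(z)$ and $\zeta^\pm=\max(\pm\zeta,0)$. Define the normal map
$$
\Theta(w)=\big(-\hat F(x)-\nabla\psi(x)^\top\zeta^+-(z-x),\ \ \psi(x)+\zeta^-\big). \tag{2}
$$
The equation $\Theta(w)=\theta$ is the Karush–Kuhn–Tucker (KKT) system of the empirical game, with multiplier $\zeta^+$, slack $\zeta^-$ and normal vector $z-x$.

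> **Algorithm 1: Price adjustment.** Start from any $x^{(0)}\in X$. At iteration $k$:
>
> 1. Each agent picks any $v_i^{(k)}\in\partial_{x_i}\mathcal R_i(x^{(k)})$ and sets $e_i^{(k)}=v_i^{(k)}-\nabla_{x_i}\hat h_i(x^{(k)})$.
> 2. The agents solve the empirical game with prices $c+e^{(k)}$ approximately. That is, they find $w$ with $\|\Theta(w)-(c+e^{(k)},b)\|\le\delta^{(k)}$ and set $x^{(k+1)}=x(w)$.

In step 1, the expected gradient under any worst-case distribution is admissible. Step 2 is an ordinary monotone game, and errors in step 1 can be absorbed into $\delta^{(k)}$. The scheme resembles repeated retraining in decision-dependent games [21].

**Theorem 1.** Let Assumptions 1–3 hold, with $\alpha=0$ allowed. There is a constant $C$, depending only on $X$, $\psi$, $\Omega$ and upper bounds on $L$ and $\max_X\|\hat F\|$, with the following property. For every $q\in(0,1)$ there is a set $\Omega_K\subseteq\Omega$ with
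$$
|\Omega_K|\le C\eta/q
$$
such that, for every $\theta\in\Omega\setminus\Omega_K$:

(i) The robust game has exactly one vDRGNE $x^\star$.

(ii) There is $\kappa<\infty$, depending on the instance, such that every run of Algorithm 1 with $\delta^{(k)}\le\eta$ satisfies
$$
\|x^{(k+1)}-x^\star\|\le\kappa\Big(2\eta q^k+\sum_{j=0}^kq^{k-j}\delta^{(j)}\Big),\qquad k\ge0.
$$

The Borel–Cantelli lemma gives the following consequence.

**Corollary 1.** Fix $q$. Consider a sequence of datasets satisfying the hypotheses of Theorem 1 with common bounds on $L$ and $\max_X\|\hat F\|$. If the total ambiguities are summable, then for almost every $\theta\in\Omega$, statements (i) and (ii) hold for all but finitely many datasets.

Summability holds, for example, when the sample sizes double and the radii decay like a negative power of the sample size, as in the calibration of [1].

In the rest of this section, $C$ denotes constants with the dependence stated in Theorem 1.

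### B. Parametrization of the empirical equilibria

Monotonicity enters the proof only through the last assertion of the next lemma.

**Lemma 2.** There are $\bar r\in(0,1]$, $R\ge1$ and $\ell\ge1$, with the same dependence as $C$, such that the following hold for $\Omega'=\Omega+\mathbb B(0,\bar r)$.

(a) $\Theta^{-1}(\Omega')\subset\mathbb B(0,R)$, and $\Theta$ is $\ell$-Lipschitz on $\mathbb B(0,R+1)$.

(b) $\hat S(p)=x(\Theta^{-1}(p))\neq\emptyset$ for every $p\in\Omega'$.

(c) The preimage under $\Theta$ of every closed ball contained in $\Omega'$ is compact and connected.

*Proof.* See Appendix B. ∎

For a nonempty face $G$ of $X$, let $N_G$ be the normal cone of $X$ on the relative interior $\operatorname{ri}G$. Define the *cell* $\mathcal C_G=\operatorname{ri}G+\operatorname{ri}N_G$. Since $X$ is a polytope, the cells are open and disjoint, and the complement of their union lies in finitely many hyperplanes [16].

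On $\mathcal C_G$, the map $\operatorname{proj}_X$ equals the projection $\pi_G$ onto the affine hull of $G$. The linear part $\Pi_G$ of $\pi_G$ is block diagonal, because $G$ is a product of faces of the $X_i$.

### C. A covering estimate

For each face $G$, define
$$
\mathcal E_G(w)=\Pi_G\,\mathcal E(\pi_Gz)\times\{0\}\subset\mathbb R^s,\qquad
\operatorname{osc}_G(p,r)=\operatorname{diam}\mathcal E_G\big(\Theta^{-1}(\mathbb B(p,r))\big).
$$
Call $p\in\Omega+\mathbb B(0,\eta)$ *$G$-regular* if $\operatorname{osc}_G(p,r)\le qr$ for all $r>0$, and *$G$-irregular* otherwise. At a regular point the inequality also holds for $r=0$.

**Lemma 3.** There is $C_s$, depending only on $s$, such that every convex Lipschitz $f:\mathbb R^s\to\mathbb R$ satisfies
$$
\operatorname{diam}\partial f(\mathbb B(w,r))\le C_sr^{1-s}\Delta f(\mathbb B(w,4r)),\qquad
\Delta f(\mathbb B(w,r))\le C_sr^{s-1}\operatorname{Lip}(f).
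$$

*Proof.* See Appendix B. ∎

**Proposition 1.** If $5\eta\le q\bar r$, then the set
$$
\Omega_G=\{p-\bar e\mid p\text{ is $G$-irregular},\ \bar e\in\mathcal E_G(\Theta^{-1}(p))\}
$$
satisfies $|\Omega_G|\le C\eta/q$.

*Proof.* Let $\nu$ be the Laplacian of the convex $\eta$-Lipschitz function $w\mapsto\sum_i(\varphi_i+\chi_i)(\pi_Gz)$. By Lemma 3, $\nu(\mathbb B(0,R))\le C\eta$.

Since $\Pi_G$ is block diagonal, the $i$-th block of an element of $\mathcal E_G(w)$ is $[\Pi_Gu_i-\Pi_Gu_i']_i$, with $u_i,u_i'$ as in (1) at $\pi_Gz$. The vectors $(\Pi_Gu_i,0)$ and $(\Pi_Gu_i',0)$ are subgradients of $w\mapsto\varphi_i(\pi_Gz)$ and $w\mapsto\chi_i(\pi_Gz)$. Summing Lemma 3 over these $2N$ functions gives
$$
\operatorname{diam}\mathcal E_G(\mathbb B(w,\rho))\le C_s\rho^{1-s}\nu(\mathbb B(w,4\rho)).
$$

This bound extends from balls to any compact connected set $Z$. Take a maximal $\rho$-separated subset of $Z$. The open balls of radius $\rho$ around its points cover $Z$, so their intersection graph is connected. Intersecting balls have intersecting images under $\mathcal E_G$. Hence $\operatorname{diam}\mathcal E_G(Z)$ is at most the sum of the diameters of these images. The concentric balls of radius $4\rho$ overlap at most $9^s$ times, so
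$$
\operatorname{diam}\mathcal E_G(Z)\le C\rho^{1-s}\nu\big(Z+\mathbb B(0,4\rho)\big). \tag{3}
$$

Let $p$ be irregular. Every $r$ with $\operatorname{osc}_G(p,r)>qr$ is smaller than $2\eta/q$. Choose such a radius $r_p$ that exceeds half of their supremum. Then
$$
\operatorname{osc}_G(p,r_p)>qr_p,\qquad \operatorname{osc}_G(p,10r_p)\le10qr_p,\qquad \mathbb B(p,2r_p)\subset\Omega'. \tag{4}
$$
By Lemma 2, the set $Z=\Theta^{-1}(\mathbb B(p,r_p))$ is compact and connected, and
$$
Z+\mathbb B(0,r_p/\ell)\subset\Theta^{-1}(\mathbb B(p,2r_p)).
$$
Applying (3) with $4\rho=r_p/\ell$ and using (4), we obtain
$$
q\,r_p^s\le C\,\nu\big(\Theta^{-1}(\mathbb B(p,2r_p))\big).
$$

By Vitali's lemma, there are irregular points $p_j$, with radii $r_j=r_{p_j}$, such that the balls $\mathbb B(p_j,2r_j)$ are disjoint and the balls $\mathbb B(p_j,10r_j)$ cover all irregular points. Disjoint balls have disjoint preimages, and these preimages lie in $\mathbb B(0,R)$. Therefore $\sum_jr_j^s\le C\eta/q$.

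Finally, by (4), the points $p-\bar e$ of $\Omega_G$ with $p\in\mathbb B(p_j,10r_j)$ form a set of diameter at most $30r_j$. Thus $|\Omega_G|\le C\sum_jr_j^s\le C\eta/q$. ∎

### D. Proof of Theorem 1

If $5\eta>q\bar r$, take $\Omega_K=\Omega$ and $C\ge5|\Omega|/\bar r$. Assume from now on that $5\eta\le q\bar r$.

*Step 1: the exceptional set.* Let $H$ be the set of $w=(z,\zeta)\in\mathbb B(0,R)$ for which $z$ lies in no cell. It is covered by $C\eta^{1-s}$ balls of radius $\eta$ centred in $H$. Since $\Theta$ is $\ell$-Lipschitz on these balls, the set $\Omega_0=\Theta(H)+\mathbb B(0,2\eta)$ has measure at most $C\eta$.

Let $\Sigma$ be the image under $\Theta$ of the points where $\Theta$ has no invertible derivative. It is a null set. At a $G$-regular point $p$, the set $\mathcal E_G(\Theta^{-1}(p))$ consists of one vector $\Psi_G(p)$, and $\Psi_G$ is $q$-Lipschitz on the regular points. Hence
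$$
\Sigma_G=\{p-\Psi_G(p)\mid p\in\Sigma\text{ is $G$-regular}\}
$$
is also null. Define
$$
\Omega_K=\Omega\cap\Big(\Omega_0\cup\bigcup_G(\Omega_G\cup\Sigma_G)\Big).
$$
By Proposition 1, $|\Omega_K|\le C\eta/q$. Fix $\theta\in\Omega\setminus\Omega_K$.

*Step 2: reduction to one face.* The set $Z_\theta=\Theta^{-1}(\mathbb B(\theta,2\eta))$ is connected and misses $H$. It therefore lies in $\mathcal C_G\times\mathbb R^m$ for a single face $G$. Put $\bar\Pi=\operatorname{diag}(\Pi_G,I_m)$. We claim that
$$
\Theta(w)=\theta+u,\ \ \|u\|\le2\eta\quad\Longrightarrow\quad
\exists\,w'\in Z_\theta:\ \ x(w')=x(w),\ \ \Theta(w')=\theta+\bar\Pi u. \tag{5}
$$
Consider $w_\varsigma=w+\varsigma(u-\bar\Pi u)$ for $\varsigma\in[0,1]$. This path moves only $z$, and moves it in $\ker\Pi_G$. While $z$ stays in $\mathcal C_G$, the point $x(w_\varsigma)$ is constant, and (2) gives
$$
\Theta(w_\varsigma)=\theta+(1-\varsigma)u+\varsigma\bar\Pi u\in\mathbb B(\theta,2\eta).
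$$
By continuity, a first exit point would belong to $Z_\theta\subset\mathcal C_G\times\mathbb R^m$, which is impossible. Thus $w'=w_1$ proves (5).

*Step 3: contraction towards an equilibrium.* Take any $x^\star\in S_K(\theta)$. By Lemma 1, $x^\star\in\hat S(\theta+(e^\star,0))$ for some $e^\star\in\mathcal E(x^\star)$. Put $\bar e=(\Pi_Ge^\star,0)$ and $p=\theta+\bar e$. By Lemma 2(b) and (5), there is $w^\star\in Z_\theta$ with $x(w^\star)=x^\star$ and $\Theta(w^\star)=p$. On $Z_\theta$ we have $\pi_Gz=x(w)$, so $\bar e\in\mathcal E_G(w^\star)$. Since $\theta=p-\bar e$ lies outside $\Omega_G\cup\Sigma_G$, the point $p$ is $G$-regular and $p\notin\Sigma$.

It follows that $\Theta$ has an invertible derivative at every point of $\Theta^{-1}(p)$. This fibre is thus discrete. It is also connected, so it equals $\{w^\star\}$. Using the derivative near $w^\star$ and compactness elsewhere, we find $\kappa$ with $\|w-w^\star\|\le\kappa\|\Theta(w)-p\|$ on $Z_\theta$.

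Now let $\Theta(w)=\theta+u$ with $\|u\|\le2\eta$, and let $e\in\mathcal E(x(w))$. The point $w'$ from (5) satisfies $(\Pi_Ge,0)\in\mathcal E_G(w')$ and $\Theta(w')-p=\bar\Pi u-\bar e$. Regularity of $p$ and the choice of $\kappa$ give
$$
\|(\Pi_Ge,0)-\bar e\|\le q\|\bar\Pi u-\bar e\|,\qquad \|x(w)-x^\star\|\le\kappa\|\bar\Pi u-\bar e\|. \tag{6}
$$

*Step 4: conclusion.* Every vDRGNE has the form $x(w)$, where $\Theta(w)=\theta+(e,0)$ and $e\in\mathcal E(x(w))$. With $u=(e,0)$, the first inequality in (6) forces $\bar\Pi u=\bar e$. The second then gives $x(w)=x^\star$, which proves (i).

For (ii), let $u^{(k)}=\Theta(w)-\theta$ for the point $w$ found at iteration $k$. Then $\|u^{(k)}\|\le2\eta$. Put $y_k=\|\bar\Pi u^{(k)}-\bar e\|$. We have $y_0\le2\eta+\delta^{(0)}$, and (6) gives
$$
y_{k+1}\le qy_k+\delta^{(k+1)},\qquad \|x^{(k+1)}-x^\star\|\le\kappa y_k .
$$
Iterating proves (ii). ∎

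## IV. Monotonicity at the Equilibrium and Large Networks

The constant $C$ obtained above grows rapidly with the dimension. For strongly monotone games, a different argument gives explicit constants. It applies to any nonempty compact convex $\mathcal X\subseteq X$, which we perturb by a translation $t$. For a polyhedron, a translation changes only the right-hand sides of the local and shared constraints.

**Assumption 4.** The $2d$ entries of $(c,t)$ are independent and have absolutely continuous densities on $\mathbb R$. Their Fisher information $\int(f')^2/f$ is at most $\sigma^{-2}$ for entries of $c$ and at most $\tau^{-2}$ for entries of $t$. Almost surely, $t$ lies in an open box $T$ with $X+T\subset U$.

A Gaussian with variance $\sigma^2$ has Fisher information $\sigma^{-2}$. The density proportional to $\cos^2(u/2\tau)$ on $[-\pi\tau,\pi\tau]$ has Fisher information $\tau^{-2}$. Set
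$$
\vartheta=\frac{8}{\alpha\tau}+\frac{18L^2}{\alpha^2\sigma},\qquad \Gamma=\max_j\#\{i\mid j\in\mathcal N_i\},\qquad S=\operatorname{SOL}(\mathcal X+t,\mathcal F_K+c).
$$
We also consider the projected method of [1] with arbitrary subgradients, started in $\mathcal X+t$:
$$
x^{(k+1)}=\operatorname{proj}_{\mathcal X+t}\big[x^{(k)}-\gamma(v^{(k)}+c)\big],\qquad v^{(k)}\in\mathcal F_K(x^{(k)}),\qquad\gamma=\frac{\alpha}{2L^2}. \tag{7}
$$

**Theorem 2.** Let Assumptions 1, 2 and 4 hold with $\alpha>0$.

(i) With probability at least $1-\vartheta\sum_ia_i\sqrt{d_i}$, the following hold. The sets $S=\{x^\star\}$ and $\mathcal F_K(x^\star)=\{v^\star\}$ are singletons. For all $x\in U$ and $v\in\mathcal F_K(x)$,
$$
(v-v^\star)^\top(x-x^\star)\ge\frac\alpha2\|x-x^\star\|^2,\qquad \|v-v^\star\|\le\frac{3L}2\|x-x^\star\|. \tag{8}
$$
Every run of (7) satisfies $\|x^{(k)}-x^\star\|\le\big(1-\frac{\alpha^2}{8L^2}\big)^k\|x^{(0)}-x^\star\|$.

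(ii) There is a random variable $\varrho\ge\operatorname{diam}S$ with
$$
\mathbb E[\varrho^2]\le\frac{144\,\vartheta\sqrt\Gamma}{\alpha^2}\sum_ia_i^3\sqrt{d_i},
$$
such that every run of (7) and every $x\in S$ satisfy $\|x^{(k)}-x\|\le\big(1-\frac{\alpha^2}{8L^2}\big)^k\operatorname{diam}\mathcal X+\varrho$.

Suppose that $\alpha,L,\sigma,\tau$ are fixed and that $d_i$, $\Gamma$ and $a_i/\epsilon_i$ are bounded. Then the failure probability in (i) is $O(N\epsilon)$. Part (ii) remains informative when $N\epsilon$ is large: it gives $\mathbb E[\varrho^2]/N=O(\epsilon^3)$ uniformly in $N$. Deterministic sensitivity analysis gives only $(\operatorname{diam}S)^2/N=O(\epsilon^2)$.

### A. Contact sets

For a convex $\Phi:\mathbb R^d\to\mathbb R$ and $\lambda>0$, the *contact set* $\mathcal K_\lambda(\Phi)$ consists of the $x$ for which some $g$ satisfies
$$
\Phi(y)\le\Phi(x)+g^\top(y-x)+\tfrac\lambda2\|y-x\|^2\qquad\text{for all }y.
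$$
At such a point, $\partial\Phi(x)=\{g\}$. If $\Phi$ is Lipschitz, the contact set is closed, and it contains every maximizer of $\Phi-\frac\lambda2\|\cdot\|^2$.

**Lemma 4.** Let $f_1,\dots,f_J:\mathbb R^d\to\mathbb R$ be convex and let $x\in\mathcal K_\lambda(\sum_jf_j)$. Then each $f_j$ is differentiable at $x$. For all $y$, all $u_j\in\partial f_j(y)$ and all choices of signs,
$$
\Big\|\sum_j\pm\big(u_j-\nabla f_j(x)\big)\Big\|\le2\lambda\|y-x\|.
$$

**Lemma 5.** Let $\Phi$ be convex, with all subgradients in a compact convex set $W$. There is a convex function $\tilde\Phi$ with Lipschitz gradient, taking its gradient values in $W$, such that $\operatorname{tr}\nabla^2\tilde\Phi\ge\lambda$ almost everywhere outside $\mathcal K_\lambda(\Phi)$.

*Proofs.* See Appendix C. ∎

The next result shows that the equilibrium of any strongly monotone game is likely to be a contact point.

**Proposition 2.** Let Assumption 4 hold. Let $\tilde F$ be $\frac\alpha2$-strongly monotone and $\frac{3L}2$-Lipschitz on $U$, and let $\tilde x(c,t)$ be the unique point of $\operatorname{SOL}(\mathcal X+t,\tilde F+c)$. For $\mathcal J\subseteq\mathcal N$, put $\Phi_{\mathcal J}=\sum_{i\in\mathcal J}(\varphi_i+\chi_i)$. Then
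$$
\Pr\{\tilde x\notin\mathcal K_\lambda(\Phi_{\mathcal J})\}\le\frac{\alpha\vartheta}{4\lambda}\sum_{i\in\mathcal J}a_i\sqrt{d_i}.
$$

*Proof.* Consider two parameter pairs. Let $\dot c,\dot t,\dot x,\dot F$ denote the differences of $c$, $t$, $\tilde x$ and $\tilde F(\tilde x)$ between them. Since $\tilde x-t\in\mathcal X$, adding the two variational inequalities gives $(\dot F+\dot c)^\top(\dot x-\dot t)\le0$. Hence
$$
\tfrac\alpha2\|\dot x\|^2-\tfrac{3L}2\|\dot x\|\|\dot t\|+\dot c^\top(\dot x-\dot t)\le0. \tag{9}
$$
In particular, $\tilde x$ is Lipschitz on $\mathbb R^d\times T$.

Let $\beta=9L^2/(4\alpha)$. The first two terms of (9) sum to at least $-\frac\beta2\|\dot t\|^2$. If $\dot c=-\beta\dot t$, it follows that $\dot t^\top\dot x\ge\frac12\|\dot t\|^2$. Thus, for each fixed $c'$, the map
$$
Y(t)=\tilde x(c'-\beta t,\,t)
$$
is Lipschitz and $\frac12$-strongly monotone. Its inverse is Lipschitz, so preimages of null sets under $Y$ are null.

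Apply Lemma 5 to $\Phi_{\mathcal J}$ with $W=\sum_{i\in\mathcal J}P_i\mathbb B(0,a_i)$. Put $V(c,t)=\nabla\tilde\Phi(\tilde x(c,t))$, a bounded Lipschitz map. By the chain rule on each slice $c+\beta t=c'$ and Fubini's theorem, for almost every $(c,t)$,
$$
\sum_{j=1}^d\Big(\frac{\partial V_j}{\partial t_j}-\beta\frac{\partial V_j}{\partial c_j}\Big)
=\operatorname{tr}\big(\nabla^2\tilde\Phi(\tilde x)\,\nabla Y\big)
\ge\tfrac12\operatorname{tr}\nabla^2\tilde\Phi(\tilde x)
\ge\tfrac\lambda2\,\mathbf 1\{\tilde x\notin\mathcal K_\lambda(\Phi_{\mathcal J})\}.
$$
Here $j$ indexes scalar entries. The first inequality holds because $\nabla^2\tilde\Phi\succeq0$ and $\nabla Y+\nabla Y^\top\succeq I$.

Let $s_t$ and $s_c$ be the vectors of scores $f'/f$ of the entries of $t$ and $c$. Integrating by parts in each entry, the expectation of the left side equals
$$
-\mathbb E\big[V^\top(s_t-\beta s_c)\big]\le\sum_{i\in\mathcal J}a_i\,\mathbb E\|P_i(s_t-\beta s_c)\|\le\Big(\frac1\tau+\frac\beta\sigma\Big)\sum_{i\in\mathcal J}a_i\sqrt{d_i}.
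$$
There are no boundary terms, since the densities vanish at infinity and those of $t$ vanish at the ends of the sides of $T$. The claim follows from $1/\tau+\beta/\sigma=\alpha\vartheta/8$. ∎

### B. Proof of Theorem 2

Partition $\mathcal N$ into groups $\mathcal J$. Let $P_{\mathcal J}$ project onto the blocks in $\bigcup_{i\in\mathcal J}\mathcal N_i$. Set $\Gamma_0=\|\sum_{\mathcal J}P_{\mathcal J}\|$ and $\lambda=\alpha/(4\sqrt{\Gamma_0})$. Write $\mathcal K_{\mathcal J}=\mathcal K_\lambda(\Phi_{\mathcal J})$, and let $\mathcal E_{\mathcal J}$ collect the blocks of $\mathcal E$ in $\mathcal J$.

*Step 1: a monotone surrogate.* Let $x\in\mathcal K_{\mathcal J}$. Apply Lemma 4 with an independent uniform sign for each $\varphi_i$ and the opposite sign for $\chi_i$. Averaging the squared inequality over the signs gives
$$
\sum_{i\in\mathcal J}\|u_i-u_i'-\nabla(\varphi_i-\chi_i)(x)\|^2\le4\lambda^2\|y-x\|^2
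$$
for all $u_i\in\partial\varphi_i(y)$ and $u_i'\in\partial\chi_i(y)$. These subdifferentials do not change if $y$ is replaced by $x+P_{\mathcal J}(y-x)$. Hence $\mathcal E_{\mathcal J}(x)$ is a single vector, and
$$
\|e-\mathcal E_{\mathcal J}(x)\|\le2\lambda\|P_{\mathcal J}(y-x)\|\qquad\text{for all }y\in\mathbb R^d,\ e\in\mathcal E_{\mathcal J}(y). \tag{10}
$$

On $\mathcal K_{\mathcal J}$, the map $\mathcal E_{\mathcal J}$ is therefore a $2\lambda$-Lipschitz function of $P_{\mathcal J}x$. Extend this function by Kirszbraun's theorem, and project its $i$-th block onto $\mathbb B(0,a_i)$. The projection does not alter it on $\mathcal K_{\mathcal J}$. Stacking the extensions gives a map $\tilde E$ with Lipschitz constant at most $2\lambda\sqrt{\Gamma_0}=\alpha/2$.

The mapping $\tilde F=\hat F+\tilde E$ does not depend on $(c,t)$. Since $\alpha\le L$, it satisfies the hypotheses of Proposition 2. Let $\tilde x$ be its equilibrium and put $\tilde v=\tilde F(\tilde x)$.

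*Step 2: comparison with the robust game.* Call a group and its agents *bad* if $\tilde x\notin\mathcal K_{\mathcal J}$. By Proposition 2,
$$
\Pr\{\mathcal J\text{ is bad}\}\le\vartheta\sqrt{\Gamma_0}\sum_{i\in\mathcal J}a_i\sqrt{d_i}. \tag{11}
$$
Define $\varrho=\frac{12}\alpha\big(\sum_{i\text{ bad}}a_i^2\big)^{1/2}$. Use (10) for the good groups and the bound $2a_i$ for each bad agent. For all $x\in U$ and $v\in\mathcal F_K(x)$, this gives
$$
\big\|(v-\tilde v)-(\hat F(x)-\hat F(\tilde x))\big\|\le\frac\alpha2\|x-\tilde x\|+\frac{\alpha\varrho}6. \tag{12}
$$

If $x\in S$, then $(v-\tilde v)^\top(x-\tilde x)\le0$ for the associated $v$. Assumption 2 and (12) yield $\|x-\tilde x\|\le\varrho/3$.

For the iteration (7), note that $\tilde x=\operatorname{proj}_{\mathcal X+t}[\tilde x-\gamma(\tilde v+c)]$. The map $I-\gamma\hat F$ has Lipschitz constant at most $(1-2\gamma\alpha+\gamma^2L^2)^{1/2}\le1-\frac34\gamma\alpha$. By (12),
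$$
\|x^{(k+1)}-\tilde x\|\le\Big(1-\frac{\gamma\alpha}4\Big)\|x^{(k)}-\tilde x\|+\frac{\gamma\alpha\varrho}6 .
$$
Hence $\|x^{(k)}-\tilde x\|\le\big(1-\frac{\alpha^2}{8L^2}\big)^k\|x^{(0)}-\tilde x\|+\frac23\varrho$.

*Step 3: choice of the partition.* For (i), use the single group $\mathcal N$, so that $\Gamma_0=1$. By (11), $\varrho=0$ with the stated probability. In that case $S=\{\tilde x\}$, and (12) gives both $\mathcal F_K(\tilde x)=\{\tilde v\}$ and (8).

For (ii), use singleton groups, so that $\Gamma_0=\Gamma$. The bound on $\mathbb E[\varrho^2]$ follows from (11), and the other assertions follow from Step 2. ∎

## V. Distributed vDRGNE Seeking

Suppose that the feasible set, after translation, is
$$
\Big\{x\in\prod_iX_i\ \Big|\ \sum_iA_ix_i\le\sum_ib_i\Big\},
$$
where $X_i$ now denotes the translated local set and is a polytope. Each agent observes the decisions that enter its cost. It also exchanges two vectors $y_i,\mu_i\in\mathbb R^m$ with its neighbours in a connected undirected graph.

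Let $\mathcal L$ be the Kronecker product of the graph Laplacian with $I_m$. Put $A=\operatorname{diag}(A_i)$, $\mathbf b=\operatorname{col}(b_i)$ and $B=[A,\ -\mathcal L]$. The following iteration has the form of the methods in [22], [23], which are analysed there for Lipschitz monotone mappings.

> **Algorithm 2: Distributed primal-dual method.** Start from any $x\in\prod_iX_i$, any $y$ and any $\mu\ge0$. At each iteration, agent $i$ picks any $v_i\in\partial_{x_i}\mathcal R_i(x)$ and updates
> $$
> \begin{aligned}
> x_i^+&=\operatorname{proj}_{X_i}\big[x_i-\gamma(v_i+c_i+A_i^\top\mu_i)\big],\\
> y_i^+&=y_i+\gamma[\mathcal L\mu]_i,\\
> \mu_i^+&=\operatorname{proj}_{\mathbb R^m_{\ge0}}\big[\mu_i+\gamma\big(A_i(2x_i^+-x_i)-b_i-[\mathcal L(2y^+-y)]_i\big)\big].
> \end{aligned}
> $$

No samples, radii or worst-case distributions are exchanged.

**Theorem 3.** Let $\gamma>0$ satisfy $1/\gamma\ge\|B\|+5L^2/\alpha$. On the event of Theorem 2(i), the decisions in every run of Algorithm 2 converge R-linearly to the unique vDRGNE.

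*Proof.* Write $\omega=(x,y,\mu)$ and define
$$
\mathcal M(\omega)=\begin{bmatrix}N_{\prod_iX_i}(x)+c+A^\top\mu\\-\mathcal L\mu\\N_{\mathbb R^{Nm}_{\ge0}}(\mu)+\mathbf b-Ax+\mathcal Ly\end{bmatrix},\qquad
Q=\begin{bmatrix}I/\gamma&-B^\top\\-B&I/\gamma\end{bmatrix}\succeq\frac{5L^2}\alpha I .
$$
The operator $\mathcal M$ is monotone, and the iteration reads
$$
Q(\omega-\omega^+)-(v,0,0)\in\mathcal M(\omega^+). \tag{13}
$$

Let $\mathcal Z$ be the set of $\omega$ with $x=x^\star$ and $-(v^\star,0,0)\in\mathcal M(\omega)$. It is nonempty. Indeed, take every $\mu_i$ equal to one KKT multiplier of the shared constraints. The range of $\mathcal L$ consists of the vectors whose blocks sum to zero, so $y$ can be chosen to make every block of $\mathbf b-Ax^\star+\mathcal Ly$ equal to $\frac1N\sum_i(b_i-A_ix_i^\star)$.

For $\omega^\star\in\mathcal Z$, monotonicity and (13) give
$$
\|\omega^+-\omega^\star\|_Q^2\le\|\omega-\omega^\star\|_Q^2-\|\omega^+-\omega\|_Q^2-2(v-v^\star)^\top(x^+-x^\star).
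$$
By (8), the last term is at most
$$
-\alpha\|x-x^\star\|^2+3L\|x-x^\star\|\|x^+-x\|\le-\frac\alpha2\|x-x^\star\|^2+\frac{9L^2}{2\alpha}\|x^+-x\|^2 .
$$
Let $D_k$ be the $Q$-distance from $\omega^{(k)}$ to $\mathcal Z$, and let $g_k^2=\|x^{(k)}-x^\star\|^2+\|\omega^{(k+1)}-\omega^{(k)}\|^2$. Since $L\ge\alpha$, we obtain
$$
D_{k+1}^2\le D_k^2-\tfrac\alpha2g_k^2. \tag{14}
$$
In particular, $g_k\to0$.

Now consider $\mathcal M'(\omega)=\mathcal M(\omega)+(v^\star+x-x^\star,0,0)$. By monotonicity of $\mathcal M$, its zero set is $\mathcal Z$. Its graph is a finite union of polyhedra. For such a mapping, Robinson's theorem [25] gives $C_1$ with $\operatorname{dist}(\omega,\mathcal Z)\le C_1\operatorname{dist}(0,\mathcal M'(\omega))$ whenever the right side is small enough.

By (13) and (8), $\operatorname{dist}(0,\mathcal M'(\omega^{(k+1)}))\le C_2g_k$. Hence $D_{k+1}\le C_3g_k$ for all large $k$, and (14) yields $\big(1+\frac{\alpha}{2C_3^2}\big)D_{k+1}^2\le D_k^2$. Since $\|x^{(k)}-x^\star\|$ is at most a constant times $D_k$, the claim follows. ∎

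## VI. Examples and Lower Bounds

### A. The rates are optimal

Let $N$ be even, $X=[-5,5]^N$, $\Xi_i=[-1,1]$ and $\epsilon_i=\epsilon\le1$. There are no shared constraints, and every dataset has mean zero. Split the agents into pairs $(i,j)$ with
$$
h_i=\tfrac12x_i^2+\xi_i(x_i-2x_j),\qquad h_j=\tfrac12(x_j-x_i)^2 .
$$
For every realization of the uncertainty, the pseudogradient is $\frac12$-strongly monotone and $2$-Lipschitz. We may take $a_i\le\sqrt5\,\epsilon$ and $d_i\le2$ for all agents, and $\Gamma=2$.

The first agent of each pair has robust cost $\mathcal R_i=\frac12x_i^2+\epsilon|x_i-2x_j|$. Comparing $(x_i,x_j)=(r,r)$ with $(-r,-r)$ gives the monotonicity product $4r(r-\epsilon)$, which is negative for $0<r<\epsilon$. So $\mathcal F_K+c$ is not monotone for any $\epsilon>0$ and any $c$. The convergence theorem of [1] never applies to this game, whereas Theorems 1–3 do.

**Proposition 3.** In this game the following hold.

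(a) For $N=2$ and $\Omega=[-1,1]^2$, the prices with more than one equilibrium have measure at least $2\epsilon$.

(b) If all entries of $c$ and $t$ are independent with density $\cos^2(\pi u/2)$ on $[-1,1]$, then
$$
\Pr\{S\text{ is not a singleton}\}\ge1-e^{-N\epsilon/6},\qquad \mathbb E[(\operatorname{diam}S)^2]\ge\tfrac43N\epsilon^3 .
$$

*Proof.* For $\varsigma=\pm1$, consider $x_i=-c_i-\varsigma\epsilon$ and $x_j=x_i-c_j$. This point is interior to the feasible set of the pair, and
$$
x_i-2x_j=c_i+2c_j+\varsigma\epsilon .
$$
If $|c_i+2c_j|<\epsilon$, this quantity has sign $\varsigma$. Both points are then equilibria of the pair, at squared distance $8\epsilon^2$. The strip $|c_1+2c_2|<\epsilon$ has area $2\epsilon$ in $[-1,1]^2$, which proves (a).

In (b), the density of $c_i+2c_j$ is symmetric, unimodal and supported in $[-3,3]$. So $|c_i+2c_j|<\epsilon$ has probability at least $\epsilon/3$. These $N/2$ events are independent, and $S$ is the product of the nonempty equilibrium sets of the pairs. Both bounds follow. ∎

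Together with Theorem 2, this locates the threshold for uniqueness in networks of bounded degree at $\epsilon\asymp1/N$.

### B. Both prices and constraints must vary

In the game above, $c=0$ gives several equilibria for every $\epsilon\in(0,1]$ and every $t\in[-1,1]^N$. Perturbing only the constraints therefore does not suffice.

Conversely, take two agents with the same local sets and ambiguity sets, and with costs
$$
h_1=\tfrac12x_1^2+\xi_1(x_1+x_2),\qquad h_2=\tfrac12x_2^2 .
$$
Fix the shared constraint $x_1+x_2\le0$. For every $c\in[-3,-2]^2$ and every $\varsigma\in[-1,1]$, the point
$$
x_1=-x_2=\tfrac12(c_2-c_1-\varsigma\epsilon)
$$
is a vDRGNE, with multiplier $-\frac12(c_1+c_2+\varsigma\epsilon)>0$. With the capacity fixed, an open set of prices thus gives a continuum of vDRGNEs at every radius $\epsilon\in(0,1]$.

## VII. Conclusion

Heterogeneous Wasserstein ambiguity can destroy monotonicity at every positive radius. Nevertheless, uniqueness and global linear convergence survive outside a set of instances whose size is at most proportional to the total ambiguity, and this order is optimal. The results require costs that are smooth in the decisions, and they do not certify a prescribed instance. Two questions remain open. The first is whether the exceptional fraction in Theorem 1 can be bounded polynomially in the dimension. The second is whether an exact equilibrium can be computed in smoothed polynomial time in networks of bounded degree when the radii are small but $N\epsilon$ is large.

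## Appendix

### A. Proofs of Section II

*Proof of Lemma 1.* Let $\rho_i=\sup_U\|P_ix\|$ and $g_i(x)=\frac12\epsilon_iM_i\|P_ix\|^2$. The gradient of $h_i(\cdot,\xi)-h_i(\cdot,\xi')$ lies in the range of $P_i$. By Assumption 1, its Hessian is therefore at least $-M_i\|\xi-\xi'\|P_i$. Hence
$$
x\mapsto h_i(x,\xi)-h_i(x,\xi')+\tfrac12M_i\|\xi-\xi'\|\,\|P_ix\|^2
$$
is convex on $U$. It is Lipschitz in the seminorm $\|P_i\cdot\|$, with constant $(L_i+M_i\rho_i)\|\xi-\xi'\|$.

Integrate this function against an optimal coupling of $\mathbb Q$ and $\hat{\mathbb P}_i$, and add $\frac12M_i(\epsilon_i-d_W(\mathbb Q,\hat{\mathbb P}_i))\|P_ix\|^2$. Then take the supremum over the ambiguity set, which is finite because $h_i$ is Lipschitz in $\xi_i$. We find that $f_i=\mathcal R_i-\hat h_i+g_i$ is convex on $U$ and has Lipschitz constant $\epsilon_i(L_i+M_i\rho_i)$ in this seminorm. The function
$$
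\varphi_i(x)=\inf_{y\in U}\big\{f_i(y)+\epsilon_i(L_i+M_i\rho_i)\|P_i(x-y)\|\big\}
$$
extends $f_i$ to $\mathbb R^d$ and keeps both properties. Extend $g_i$ to $\chi_i$ in the same way, with constant $\epsilon_iM_i\rho_i$. The two constants sum to $a_i$.

On $U$ we have $\mathcal R_i=(\hat h_i-\chi_i)+\varphi_i$, and the first term is smooth. The directional derivative of $\mathcal R_i$ in $x_i$ is thus the support function of the compact convex set $\nabla_{x_i}(\hat h_i-\chi_i)(x)+[\partial\varphi_i(x)]_i$. Since $\mathcal R_i$ is convex in $x_i$, this set equals $\partial_{x_i}\mathcal R_i(x)$. ∎

### B. Proofs of Section III

*Proof of Lemma 2.* By compactness, there is $\bar r\in(0,1]$ such that each $(c,b)\in\Omega$ admits $\bar x\in X$ with $\psi(\bar x)\le b-2\bar r\mathbf 1$. Each $(c,b)\in\Omega'$ then admits $\bar x$ with $\psi(\bar x)\le b-\bar r\mathbf 1$.

For such a parameter, the empirical variational inequality has a solution, and every solution has a multiplier $\mu$. The KKT pairs $(x,\mu)$ correspond to the points of $\Theta^{-1}(c,b)$ through the continuous map
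$$
z=x-\hat F(x)-c-\nabla\psi(x)^\top\mu,\qquad\zeta=\mu+\psi(x)-b. \tag{15}
$$
This proves (b).

By the KKT conditions and convexity of $\psi$,
$$
0\le\big(\hat F(x)+c+\nabla\psi(x)^\top\mu\big)^\top(\bar x-x)\le\|\hat F(x)+c\|\operatorname{diam}X-\bar r\|\mu\|_1 .
$$
So $\mu$ is bounded uniformly on $\Omega'$, and so is $w$ by (15). Formula (2) shows that $\Theta$ is Lipschitz on bounded sets. This proves (a).

The KKT pairs form the solution set of the variational inequality on $X\times\mathbb R^m_{\ge0}$ with the continuous monotone mapping
$$
(x,\mu)\mapsto\big(\hat F(x)+c+\nabla\psi(x)^\top\mu,\ \ b-\psi(x)\big).
$$
Such a solution set is convex [27, Theorem 2.3.5]. By (15), every fibre of $\Theta$ over $\Omega'$ is connected.

The preimage of a closed ball in $\Omega'$ is compact by (a). Suppose it splits into two disjoint nonempty compact sets. Each fibre lies in one of them, so their images are disjoint nonempty compact sets that cover the ball. This is impossible, which proves (c). ∎

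*Proof of Lemma 3.* Take $w=0$. Testing $\Delta f$ against a compactly supported $C^1$ function gives
$$
\int\Big(1-\frac{\|y\|^2}{\rho^2}\Big)_+^2\,\Delta f(dy)=\frac4{\rho^2}\int\Big(1-\frac{\|y\|^2}{\rho^2}\Big)_+\,y^\top\nabla f(y)\,dy. \tag{16}
$$
The second inequality of the lemma follows with $\rho=2r$.

For the first, subtract a supporting affine function, so that $f\ge f(0)=0$. This changes neither side. By convexity, $y^\top\nabla f(y)\ge f(y)\ge0$ almost everywhere. With $\rho=4r$, identity (16) gives
$$
\int_{\mathbb B(0,3r)}f\le\tfrac{64}7r^2\,\Delta f(\mathbb B(0,4r)).
$$
For $\|y\|\le2r$, Jensen's inequality bounds $f(y)$ by the mean of $f$ over $\mathbb B(y,r)$. Hence $\sup_{\mathbb B(0,2r)}f$ is at most a dimensional constant times $r^{2-s}\Delta f(\mathbb B(0,4r))$. Finally, if $\|y\|\le r$ and $u\in\partial f(y)$, the subgradient inequality gives $r\|u\|\le\sup_{\mathbb B(0,2r)}f$. ∎

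### C. Proofs of Section IV

*Proof of Lemma 4.* The set $\sum_j\partial f_j(x)$ is a singleton, so each $f_j$ is differentiable at $x$. The functions
$$
B_j(z)=f_j(z)-f_j(x)-\nabla f_j(x)^\top(z-x)
$$
are nonnegative, and their sum is at most $\frac\lambda2\|z-x\|^2$.

For an index set $I$, put $u_I=\sum_{j\in I}(u_j-\nabla f_j(x))$. Then, for all $z$,
$$
u_I^\top(z-y)\le\sum_{j\in I}\big(B_j(z)-B_j(y)\big)\le\tfrac\lambda2\|z-x\|^2 .
$$
The choice $z=x+u_I/\lambda$ gives $\|u_I\|^2\le2\lambda u_I^\top(y-x)$, or equivalently
$$
\|u_I-\lambda(y-x)\|\le\lambda\|y-x\|.
$$
Apply this to the set of indices with sign $+$ and to its complement, and use the triangle inequality. ∎

*Proof of Lemma 5.* Define
$$
\tilde\Phi(x)=\sup_Z\ \mathbb E\big[\Phi(x+Z)-\tfrac\lambda2\|Z\|^2\big],
$$
where $Z$ ranges over finitely supported random vectors with mean zero. This function is finite because $\Phi$ is Lipschitz. It is convex, and it inherits from $\Phi$ the bound $\tilde\Phi(y)-\tilde\Phi(x)\le\max_{u\in W}u^\top(y-x)$. Its subgradients therefore lie in $W$.

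Let $f=\frac\lambda2\|\cdot\|^2-\Phi$. Then $\frac\lambda2\|\cdot\|^2-\tilde\Phi$ is the convex envelope $\operatorname{co}f$. Since $\tilde\Phi$ and $\frac\lambda2\|\cdot\|^2-\tilde\Phi$ are both convex, $\tilde\Phi$ has a $\lambda$-Lipschitz gradient.

The function $f$ is continuous and grows superlinearly, so the infimum defining $\operatorname{co}f(x)$ is attained [26, Corollary 3.47]. Thus $x=\sum_jp_jx_j$ and $\operatorname{co}f(x)=\sum_jp_jf(x_j)$, with finitely many weights $p_j>0$ summing to one. An affine function supporting $\operatorname{co}f$ at $x$ must agree with $f$ at every $x_j$. It therefore agrees with $\operatorname{co}f$ on their convex hull.

If all $x_j$ equal $x$, this affine function supports $f$ at $x$, so $x\in\mathcal K_\lambda(\Phi)$. Otherwise, $x$ is interior to a segment on which $\operatorname{co}f$ is affine. If $\nabla^2\tilde\Phi(x)$ exists, the unit direction $u$ of this segment satisfies $u^\top\nabla^2\tilde\Phi(x)u=\lambda$. The Hessian is positive semidefinite, so its trace is at least $\lambda$. ∎
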